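\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sampling the Poset Ball:\\ A Shorter Reduction, a Counterexample, and a Partial Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the claim of Joseph, Ribero, and Yu that the norm ball for privately counting $d$ partially ordered bits can be sampled in time $O(d^2)$. We replace the geometric part of their argument with a short direct proof, and we show that the remaining part is wrong: their sampler is not uniform on a five-element tree. We prove the $O(d^2)$ bound for series-parallel posets, which include all rooted trees. For arbitrary posets we do not reach $O(d^2)$, and instead give an exact sampler with expected time $O(d^6\log d)$.
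\end{abstract}

\section{Introduction}
A differentially private~\cite{DMNS} count must hide the change that one record can make. When records have structure, fewer changes are possible and less noise is needed. For example, consider a survey with two questions, each of which has a follow-up that is asked only after a ``yes''. Together with a bit for participation, a response consists of five bits constrained by a partial order.

The $K$-norm mechanism~\cite{HT} exploits such constraints by drawing noise from the convex hull of the possible changes, here called the \emph{poset ball}. Its privacy guarantee requires this draw to be uniform. Joseph, Ribero, and Yu~\cite[Theorem 3.15]{JRY} state that the draw can be made in time $O(d^2)$ for every rooted poset on $d$ elements. They first reduce the problem to choosing a uniform \emph{extended bipartition}, and then build one by random insertions. The first step can be made much simpler. The second step fails on the survey above.

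\subsection{Contributions}
\textbf{We do not prove the theorem of~\cite{JRY} at full strength.} Its published proof is incorrect, and to our knowledge the statement for arbitrary posets is open. We prove the following.
\begin{enumerate}
\item For every poset, rooted or not, sampling the ball and sampling an extended bipartition reduce to each other in time $O(d^2)$ (Lemma~\ref{lem:reduction}). The proof is one greedy rule. It needs no double order polytopes, double chain polytopes, or non-interfering chains.
\item The ball can be sampled exactly in worst-case time $O(d^2)$ for series-parallel posets, and in expected time $O(d^6\log d)$ for all posets (Theorem~\ref{thm:main}). The first case covers every survey in which each question is unlocked by a single earlier one.
\item The sampler of~\cite[Lemma 3.14]{JRY} is not uniform, and the resulting mechanism is not $\eps$-differentially private at its stated $\eps$ (Theorem~\ref{thm:counter}).
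\end{enumerate}

\subsection{Related Work}
The problem and the use of extended bipartitions come from~\cite{JRY}, whose arXiv numbering we follow. Our triangulation is that of Chappell, Friedl, and Sanyal~\cite{CFS}, subdivided at the origin. Our greedy rule is a form of their transfer map, which extends Stanley's~\cite{Stanley}. We contribute a direct verification and use no result of~\cite{JRY} or~\cite{CFS}.

Our samplers adapt known methods. The first is the recursive method of counting and then sampling~\cite{NW}. The second walks between adjacent simplices and bounds conductance by convexity, as Karzanov and Khachiyan~\cite{KK} did for linear extensions. It removes the remaining error with the rare exhaustive correction of G\"obel, Liu, Manurangsi, and Pappik~\cite{GLMP}.

The closest well-studied problem is sampling a linear extension of an $n$-element poset. The best bounds we know for it are expected time $O(n^3\log n)$ for exact samples, due to Huber~\cite{Huber}, and time $O(n^2\log n)$ for fixed total variation error, due to Wang~\cite{Wang}.

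\section{Preliminaries}
\subsection{Differential Privacy}
Two databases are neighbors if one is the other with a record added. A mechanism is \emph{$\eps$-DP} if passing to a neighbor changes the probability of each event by a factor of at most $e^\eps$.

\begin{lemma}[\cite{HT}]\label{lem:knorm}
Suppose a statistic $T$ with values in $\R^d$ changes by norm at most $1$ between neighbors. Let $Z$ be uniform on the unit ball of that norm, and let $R$ be an independent Gamma variable with shape $d+1$ and rate $\eps$. Then releasing $T(X)+RZ$ is $\eps$-DP.
\end{lemma}

\subsection{Partially Ordered Data}
Fix a poset $(P,\preceq)$ on $d$ elements, given by its comparison matrix. A \emph{filter} is an upward closed subset of $P$. A record is the indicator vector $\mathbf 1_J$ of a filter $J$, and $T$ sums the records.

\begin{definition}
The \emph{poset ball} is $K=\operatorname{conv}\{\pm\mathbf 1_J: J\text{ is a filter}\}\subset\R^P$.
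\end{definition}

The set $K$ is symmetric, and Lemma~\ref{lem:cones} will show that it has interior points. It is therefore the unit ball of a norm $\|\cdot\|$.

A poset is \emph{series-parallel} if it can be built from single elements by two operations: placing one poset entirely below another (series), and taking a disjoint union (parallel). A rooted tree is series-parallel, since it is the disjoint union of its subtrees placed below its root.

\subsection{Sampling Tools}
Real arithmetic, comparisons, and uniform draws from $[0,1]$ have unit cost. In particular, we charge unit cost for arithmetic on counts with $O(d\log d)$ bits. The three classical results below are used only in Sections~\ref{sec:sp} and~\ref{sec:walk}.

\begin{lemma}[\cite{VTL}]\label{lem:vtl}
In time $O(d^2)$ one can decide whether $P$ is series-parallel and, if it is, find a binary tree of operations that builds it.
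\end{lemma}

\begin{lemma}[Brunn--Minkowski; see~\cite{Gardner}]\label{lem:bm}
If $U\subset\R^d$ is bounded and open, $K$ is a convex body, and $0<\delta<1$, then $\vol((1-\delta)U+\delta K)\ge\vol(U)^{1-\delta}\vol(K)^\delta$.
\end{lemma}

\begin{lemma}[\cite{SJ}]\label{lem:sj}
Let $H$ be a symmetric transition matrix on $N$ states with diagonal entries at least $1/2$. If $\Phi>0$ and $\sum_{w\in S,\,w'\notin S}H(w,w')\ge\Phi|S|$ whenever $|S|\le N/2$, then $|N H^m(w,w')-1|\le Ne^{-m\Phi^2/2}$ for all $w,w',m$.
\end{lemma}

\section{Exact Samplers}
\subsection{Poset Ball}
We begin by cutting $K$ into simplices of equal volume.

\begin{definition}
An \emph{extended bipartition} $w=(A,B)$ is a pair of lists that together contain each element of $P$ once, such that $p$ precedes $q$ whenever $p\prec q$ and both are in the same list. Write $\W$ for the set of these pairs.

Given $w$, let $J_p$ be the filter generated by $p$ and the elements after $p$ in its list. The \emph{generators} of $w$ are $u_p=\mathbf 1_{J_p}$ for $p\in A$ and $u_p=-\mathbf 1_{J_p}$ for $p\in B$. Let $C_w$ be the cone they generate, and let $\Delta_w$ be their convex hull with the origin.
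\end{definition}

For $x=\sum_p t_pu_p$ with real coefficients, call $t_p$ the \emph{gap} of $p$. The \emph{height} $h_p$ is the sum of the gaps of $p$ and of the elements before it in its list. Let $a(p)$ and $b(p)$ be the last elements of $A$ and of $B$ that are $\preceq p$, and give a missing element height $0$. The suffixes of $A$ whose filters contain $p$ are exactly those starting at or before $a(p)$, and likewise for $B$. Hence
\begin{equation}\label{eq:heights}
x_p=h_{a(p)}-h_{b(p)}.
\end{equation}
Note that $a(p)=p$ for $p\in A$, and $b(p)=p$ for $p\in B$.

\begin{lemma}\label{lem:cones}
Each $\Delta_w$ is a simplex of volume $1/d!$. The cones $C_w$ have disjoint interiors, and $K=\bigcup_{w\in\W}\Delta_w$.
\end{lemma}
\begin{proof}
Order $P$ by a linear extension. By \eqref{eq:heights}, the map $h\mapsto x$ is triangular with diagonal entries $\pm1$. The map $t\mapsto h$ has determinant $1$. So the generators have determinant $\pm1$, which gives the volume.

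Given $x\in\R^P$, process the elements in the same order by the following \emph{greedy rule}.
\begin{quote}
Let $\alpha_p$ and $\beta_p$ be the largest heights of elements $q\prec p$ placed in $A$ and in $B$, respectively, or $0$ if there are none. If $x_p\ge\alpha_p-\beta_p$, place $p$ in $A$ at height $x_p+\beta_p$. Otherwise place $p$ in $B$ at height $\alpha_p-x_p$.
\end{quote}
Then sort each list by height, breaking ties by processing order. We have $h_p\ge\alpha_p$ on $A$ and $h_p>\beta_p$ on $B$, so the result is some $w\in\W$ with nonnegative gaps. It satisfies \eqref{eq:heights}, so $x\in C_w$.

Suppose $x$ is interior to some $C_w$. Its heights for $w$ are then positive and strictly increasing along each list. By \eqref{eq:heights} and induction, the rule gives every element its list and its height in $w$. Thus $x$ determines $w$, and the interiors are disjoint.

Clearly $\Delta_w\subseteq K$. Conversely, let $x\in K$. Grouping the terms of a convex combination by sign gives $x=f-g$, where $f,g\ge0$ are order preserving and $\max f+\max g\le1$. We claim that the rule produces $h_p\le f_p$ on $A$ and $h_p\le g_p$ on $B$. By induction $\alpha_p\le f_p$ and $\beta_p\le g_p$, so indeed $x_p+\beta_p\le f_p$ and $\alpha_p-x_p\le g_p$. The gaps sum to the top height in $A$ plus the top height in $B$, which is therefore at most $1$. Hence $x\in\Delta_w$.
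\end{proof}

It follows that a point interior to one cone lies in no other, and that $\|x\|=\sum_p t_p$ on $C_w$. The reduction is now immediate.

\begin{lemma}\label{lem:reduction}
A uniform element of $\W$ can be turned into a uniform point of $K$ in time $O(d^2)$, and conversely.
\end{lemma}
\begin{proof}
Given $w$, take as gaps the first $d$ spacings of $d$ independent uniform points in $[0,1]$. These are uniform on $\{t\ge0:\sum_p t_p\le1\}$, so \eqref{eq:heights} gives a uniform point of $\Delta_w$. By Lemma~\ref{lem:cones}, a uniform $w$ then gives a uniform point of $K$. For the converse, apply the greedy rule. Both directions take time $O(d)$ per element.
\end{proof}

\subsection{Series-Parallel Posets}\label{sec:sp}
For these posets we can count extended bipartitions, and so sample them directly.

\begin{lemma}\label{lem:sp}
If $P$ is series-parallel, a uniform element of $\W$ can be drawn in time $O(d^2)$.
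\end{lemma}
\begin{proof}
Find a tree that builds $P$ (Lemma~\ref{lem:vtl}). For each poset $Q$ in the tree, let $N_Q(k)$ count its extended bipartitions with $|A|=k$. A single element has $N_Q(0)=N_Q(1)=1$.

Suppose $Q$ is built from $Q_1$ and $Q_2$, of sizes $n_1$ and $n_2$. Fix an extended bipartition of each, with first lists of lengths $i$ and $j$. Let $c(i,j)$ count the extended bipartitions of $Q$ that restrict to these two. In series the lists must be concatenated, so $c(i,j)=1$. In parallel they may be interleaved freely, so $c(i,j)=\binom{i+j}{i}\binom{n_1+n_2-i-j}{n_1-i}$. In both cases
\begin{equation}\label{eq:count}
N_Q(k)=\sum_{i+j=k}c(i,j)\,N_{Q_1}(i)\,N_{Q_2}(j).
\end{equation}

Compute these counts from the leaves up, and draw $k$ with probability proportional to $N_P(k)$. To sample at $Q$ given $k$, draw $(i,j)$ in proportion to its term in \eqref{eq:count}, recurse on $(Q_1,i)$ and $(Q_2,j)$, and merge the results in one of the $c(i,j)$ ways uniformly. By induction, each outcome has probability $1/N_Q(k)$.

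A uniform interleaving takes linear time: repeatedly take the next element from a list chosen in proportion to its remaining length. After tabulating binomial coefficients in time $O(d^2)$, the work at $Q$ is therefore $O(n_1n_2)$. Each pair of elements is separated at exactly one node, so the products $n_1n_2$ sum to $\binom d2$.
\end{proof}

\subsection{Arbitrary Posets}\label{sec:walk}
In general we use a random walk. Call $w,w'\in\W$ \emph{adjacent} if they share exactly $d-1$ generators.

\begin{lemma}\label{lem:moves}
For each $w\in\W$ and $p\in P$, exactly one $w'\ne w$ has all the generators of $w$ other than $u_p$. It can be found in time $O(d)$. In particular, the adjacency graph is $d$-regular.
\end{lemma}
\begin{proof}
If $p$ directly follows an element incomparable to it, swap the two. Only the suffix that started at $p$ changes as a set.

Otherwise $p$ is first in its list or directly follows an element below it. Move $p$ to the other list, directly after the last element there that is below $p$, or to the front if there is none. By transitivity, every element of that list above $p$ comes later, so the result is in $\W$. Every suffix that starts at another element and gains or loses $p$ contains an element below $p$. Its filter is therefore unchanged.

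Finally, cones with a common facet lie on opposite sides of it, since their interiors are disjoint. So no third cone has that facet.
\end{proof}

Convexity of $K$ forces this graph to expand.

\begin{lemma}\label{lem:expansion}
If $S\subset\W$ and $0<|S|\le|\W|/2$, then at least $|S|/(3d)$ edges leave $S$.
\end{lemma}
\begin{proof}
We first bound the gaps of a fixed $w$, viewed as linear functions of $x\in\R^P$. Iterating \eqref{eq:heights} gives $h_p=\pm(x_p-x_{p'}+x_{p''}-\cdots)$ for a chain $p\succ p'\succ p''\succ\cdots$. On the indicator of a filter, this alternating sum is $0$ or $1$. Hence $|h_p(x)|\le\|x\|$. Each gap is a height or a difference of two heights, so
\begin{equation}\label{eq:lip}
|t_p(x)|\le2\|x\|.
\end{equation}

Let $U$ be the union of the interiors of the $\Delta_w$ with $w\in S$. For small $\delta>0$, let $V=(1-\delta)U+\delta K\subseteq K$. Lemma~\ref{lem:bm} gives $\vol(V)\ge2^\delta\vol(U)$, so
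\begin{equation}\label{eq:growth}
\vol(V\setminus U)\ge\delta\ln2\cdot|S|/d!.
\end{equation}

For an upper bound, take $x\in V\cap\Delta_w$ with $w\notin S$. There is a point $y$ with $\|x-y\|\le\delta$ that is interior to the cone of a member of $S$. Then $y\notin C_w$, so some gap of $w$ has $t_p(y)<0$. By \eqref{eq:lip}, $t_p(x)<2\delta$. The points of the simplices with two gaps at most $6\delta$ have total volume $O(\delta^2)$, for fixed $P$. We set them aside and assume that all other gaps of $x$ exceed $6\delta$.

Let $w'$ be adjacent to $w$ across the facet $t_p=0$. We claim that $w'\in S$. The point $x_0=x-t_p(x)u_p$ is a combination of the shared generators with coefficients above $6\delta$, and $\|y-x_0\|\le3\delta$. By \eqref{eq:lip} for $w'$, the coefficients of $y$ on these generators in the basis of $w'$ are positive. Its remaining coefficient is positive because $t_p(y)<0$. So $y\in C_{w'}$, which proves the claim.

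Thus $x$ lies in one of the slabs $\Delta_w\cap\{t_p<2\delta\}$, of which there is one for each edge leaving $S$. Each has volume $(1-(1-2\delta)^d)/d!\le2\delta d/d!$. If there are $E$ such edges, \eqref{eq:growth} gives $\delta\ln2\cdot|S|\le2\delta dE+O(\delta^2)$. Divide by $\delta$, let $\delta\to0$, and use $\ln2>2/3$.
\end{proof}

We now make the walk exact, following~\cite{GLMP}.

\begin{lemma}\label{lem:walk}
For every $P$, a uniform element of $\W$ can be drawn in expected time $O(d^6\log d)$.
\end{lemma}
\begin{proof}
An element of $\W$ is a permutation of $P$ cut into two lists, so $N=|\W|$ is at most $F=(d+1)!$. Start with a linear extension in $A$ and with $B$ empty. At each step, stay put with probability $1/2$, and otherwise make the move of Lemma~\ref{lem:moves} for a uniform $p$. This walk is symmetric, and Lemma~\ref{lem:expansion} allows $\Phi=1/(6d^2)$ in Lemma~\ref{lem:sj}. After $m=\lceil216d^4\ln F\rceil$ steps, its law $\mu$ therefore satisfies $\mu(w)\le(1+\eta)/N$ for all $w$, where $\eta=F^{-2}$. Hence
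\[
\nu(w)=\frac{1/N-(1-\eta)\mu(w)}{\eta}
\]
is a probability distribution. With probability $1-\eta$, run the walk and return its endpoint. With probability $\eta$, compute $\nu$ and sample from it. The mixture is exactly uniform.

The walk takes time $O(md)$. To compute $\nu$, list $\W$ and its edges by exhaustive search in time $O(F^2d^2)$, and obtain $\mu$ from $m$ sparse matrix-vector products in time $O(mdF)$. Since this happens with probability $F^{-2}$, the expected total is $O(md)=O(d^6\log d)$.
\end{proof}

Combining Lemmas~\ref{lem:reduction}, \ref{lem:sp}, and~\ref{lem:walk} proves our main result, which Algorithm~\ref{alg} summarizes.

\begin{theorem}\label{thm:main}
The poset ball of a $d$-element poset can be sampled exactly uniformly in expected time $O(d^6\log d)$. If the poset is series-parallel, worst-case time $O(d^2)$ suffices.
\end{theorem}

\begin{algorithm}[h]
\caption{Exact Poset Ball Sampler}\label{alg}
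\begin{algorithmic}[1]
\STATE \textbf{Input:} Poset $P$
\STATE Draw a uniform $w\in\W$, by Lemma~\ref{lem:sp} if $P$ is series-parallel and by Lemma~\ref{lem:walk} otherwise
\STATE Draw uniform gaps $t\ge0$ with $\sum_pt_p\le1$, and form their heights $h$
\STATE Return the vector with coordinates $x_p=h_{a(p)}-h_{b(p)}$
\end{algorithmic}
\end{algorithm}

\subsection{Random Insertion Is Not Uniform}
It remains to explain why we cannot use the sampler of~\cite[Lemma 3.14]{JRY}. That sampler removes a maximal element, recursively samples an extended bipartition of the rest, and reinserts the element at a uniformly chosen legal position. Every extended bipartition arises in exactly one way. However, the number of legal positions depends on the earlier choices, so the outcomes need not be equally likely.

Algorithm 1 of~\cite{JRY} applies this procedure to $P$ without its root $r$. It then samples the simplex whose vertices are $\pm\mathbf 1_{\{r\}}$ and our $u_p$ for $p\ne r$. The origin splits that simplex into the two $\Delta_w$ obtained by appending $r$ to $A$ or to $B$. In our notation, the algorithm therefore inserts $r$ last and returns a uniform point of $\Delta_w$.

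\begin{theorem}\label{thm:counter}
Let $P$ be the five-element tree with $p\prec p'\prec r$ and $q\prec q'\prec r$. Whichever maximal elements are chosen for removal, the output of Algorithm 1 of~\cite{JRY} is not uniform on $K$. For every $\eps>0$, using this output as $Z$ in Lemma~\ref{lem:knorm} gives a mechanism that is not $\eps$-DP.
\end{theorem}
\begin{proof}
A two-element chain has counts $1,2,1$ for $k=0,1,2$. By \eqref{eq:count}, $P-r$ has counts $6,12,18,12,6$, for a total of $54$. Consider its extended bipartition $((p,p'),(q,q'))$. Up to exchanging the two chains, there are three insertion orders. The numbers of legal positions on the way to this outcome are as follows.
\[
\begin{array}{c|c|c}
\text{insertion order}&\text{legal positions}&\text{probability}\\\hline
p,\,p',\,q,\,q'&2,\,2,\,4,\,4&1/64\\
p,\,q,\,p',\,q'&2,\,3,\,3,\,4&1/72\\
p,\,q,\,q',\,p'&2,\,3,\,3,\,4&1/72
\end{array}
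\]
Each probability is below $1/54$. So the law $\mu$ of $w$ is not uniform, even if the order is randomized.

For $z$ interior to $C_w$, the noise $RZ$ has density
\[
\int_{\|z\|}^\infty\frac{\eps^{d+1}s^de^{-\eps s}}{d!}\cdot\frac{\mu(w)\,d!}{s^d}\,ds=\mu(w)\,\eps^de^{-\eps\|z\|}.
\]
The adjacency graph is connected by Lemma~\ref{lem:expansion}, so some adjacent $w,w'$ have $\mu(w)>\mu(w')$. Let $z_0$ be the sum of their shared generators, and let $u$ be the remaining generator of $w'$. Then $z_0+u$ is interior to $C_{w'}$, and $\|z_0+u\|=\|z_0\|+1$. As $z\to z_0$ through the interior of $C_w$, the ratio of the densities at $z$ and $z+u$ tends to $e^\eps\mu(w)/\mu(w')>e^\eps$. The ratio thus exceeds $e^\eps$ on a nonempty open set. Since $u$ or $-u$ is a record, this violates $\eps$-DP.
\end{proof}

This theorem concerns the algorithm as described in~\cite{JRY}. We have not examined the accompanying code.

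\section{Discussion}
For series-parallel posets, Theorem~\ref{thm:main} restores the claimed running time together with the privacy guarantee. For other posets it restores the guarantee at a much higher polynomial cost. Theorem~\ref{thm:counter} refutes one algorithm and does not rule out a different quadratic one.

By Lemma~\ref{lem:reduction}, the general claim is equivalent to drawing a uniform extended bipartition in time $O(d^2)$. Conditioned on the sets underlying $A$ and $B$, such a draw consists of two exactly uniform linear extensions. This is not a lower bound, but it suggests that a full proof may require progress on exact sampling of linear extensions. A nearer goal is to extend Wang's analysis~\cite{Wang} to walks that move elements between the two lists.

\end{document}
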